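\documentclass[12pt, a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\LPP{\mathsf{LPP_1}}
\newcommand\evid{\mathcal{E}}
\newcommand\system{\mathcal{S}}
\newcommand\Mul{\mathsf{Mul}}
\newcommand\aand{\mathsf{and}}
\newcommand\xor{\mathsf{xor}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\lcm}{lcm}

\title{The Probabilities Definable in\\ Probabilistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A satisfiable formula defines a number if it forces an atomic proposition to have that probability. We characterize, up to constant factors in $n$ and $l$, the numbers definable in probabilistic justification logic with $n$ symbols, thresholds of $l$ bits and $k\le n$ distinct atomic symbols. In particular, with one atomic proposition and the single threshold $1/2$, the shortest definition of \emph{every} $b$-bit rational probability has length $\Theta(b)$. We lower the known bound on the size of the probabilities in a small model from $O(n(l+\log n))$ to $O(n(l+\log k))$ bits, and we show that the new bound is optimal up to a constant factor.
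\end{abstract}

\section{Introduction}

The logic $\LPP$~\cite{orm} extends propositional logic with operators $P_{\geq s}$, which may be nested and which bound the probability of a formula from below by a rational threshold~$s$. Probabilistic justification logic, $\PPJ$~\cite{kos}, also has assertions $t:A$, where the term $t$ is a reason for believing $A$. Kokkinis~\cite{kok17} proved that satisfiability in $\PPJ$ is $\mathsf{PSPACE}$-complete. His algorithm rests on a small model property~\cite[Theorem~4]{kok17}: a satisfiable formula with $n$ symbols and thresholds of $l$ bits has a model in which each world gives positive probability to at most $n$ worlds, and each probability has at most
\[
2\,(nl+n\log n+1)
\]
bits. Bounds of this shape go back to Fagin, Halpern and Megiddo~\cite{fhm}, and the same one appears in the journal version~\cite{kok18}. We know of no published matching lower bound.

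The term $n\log n$ comes from the determinant of a $0/1$ matrix. H{\aa}stad~\cite{has} and Alon and V\~u~\cite{av} showed that linear systems of dimension $n$ with binary coefficients can force numbers of $\Omega(n\log n)$ bits. Prescribed determinants, denominators and integer relations of such systems are studied in~\cite{shah,disc,trade}. These works measure a system by its dimension, and a dense matrix written entry by entry takes quadratically many symbols. On the logical side, Ianovski~\cite[Lemma~3.2.1]{ian} obtains any rational probability as the value of a Boolean game of polynomial size. Following the binary expansion of a $b$-bit number, one can define it with $O(b)$ symbols, but this uses about $b$ atomic propositions.

In this paper we determine how far the small model property can be improved in its bounds on probabilities and on branching. Let $k\le n$ be the number of distinct atomic propositions, constants and term variables, and put $\lambda=\min(\log n,\,l+\log k)$. Up to constant factors in $n$ and $l$, a number in $[0,1]$ is definable exactly when it is a multiple of $1/(q_0Q)$, where $q_0\leq 2^{n\lambda}$ and $Q$ is the least common multiple of $n$ integers of at most $l$ bits (Theorem~\ref{thm:main}). It follows that with $1/2$ as the only threshold and $k\le b$, the shortest definition of every $b$-bit rational probability has length
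\[
\Theta\big(b/\log(k+1)\big)
\]
(Theorem~\ref{thm:every}). So no such number is substantially easier to define than another, and nested formulas over $p,\lnot,\land,P_{\geq 1/2}$ are as concise as binary notation. In $\PPJ$, justification terms can replace the nesting.

For small models, the right order of magnitude is $n(l+\log k)$ bits per probability and $n\lambda/\log n$ successors per world. A single formula attains both (Theorems~\ref{thm:upper} and~\ref{thm:tight}). Thus the two bounds of~\cite{kok17} are optimal in terms of $n$ and $l$ alone, and both drop by a factor $\log n$ when $k$ and $l$ are bounded. Finally, a denominator common to all the worlds of a model may have to be as large as $2^{2^{\Omega(\sqrt n)}}$ (Theorem~\ref{thm:common}). All our lower bounds concern formulas and models. They are not lower bounds on the space needed to decide satisfiability.

The main step is a formula of length $O(b/\log b)$ that multiplies a probability by an arbitrary $b$-bit integer. As in~\cite{has,av}, the large numbers come from parity functions on the Boolean cube. We describe these functions with extension variables~\cite{tse}, expand the multiplier greedily as in~\cite{shah}, and evaluate the expansion by Yao's method for addition chains~\cite{yao}. The replacement of atomic propositions by nested formulas follows an idea of Halpern~\cite{hal}.

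\section{The Logics and Their Small Models}

The terms and formulas of $\PPJ$ are given by
\[
t ::= c \mid x \mid (t\cdot t) \mid\ !t, \qquad
A ::= p \mid \lnot A \mid (A\land A) \mid t:A \mid P_{\geq s}A ,
\]
where $c$ is a constant, $x$ is a term variable, $p$ is an atomic proposition and the \emph{threshold} $s\in[0,1]$ is rational. The formulas without terms are those of $\LPP$. The other Boolean connectives, $\top$ and $\bot$ are abbreviations. So are $P_{\leq s}A\equiv P_{\geq 1-s}\lnot A$, $P_{>s}A\equiv\lnot P_{\leq s}A$ and $P_{=s}A\equiv P_{\geq s}A\land P_{\leq s}A$.

\begin{definition}[Model]
\label{def:model}
A \emph{model} has a non-empty set $U$ of worlds. Each $w\in U$ carries a finitely additive probability space $\langle W_w,H_w,\mu_w\rangle$ with $W_w\subseteq U$, a truth assignment $v_w$, and a function $\evid_w$ from terms to sets of formulas such that:
\begin{enumerate}[label=(\arabic*)]
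\item if $A\to B\in\evid_w(t)$ and $A\in\evid_w(t')$, then $B\in\evid_w(t\cdot t')$;
\item ${!^{j-1}c}:\cdots:{!c}:c:A\in\evid_w(!^{j}c)$ for all constants $c$, all axioms $A$ of $\PPJ$ and all $j\ge0$.
\end{enumerate}
At $w$, atomic propositions are evaluated by $v_w$, the formula $t:A$ holds iff $A\in\evid_w(t)$, and $P_{\geq s}A$ holds iff $\Pr_w(A)\geq s$. Here $\Pr_w(A)$ is the $\mu_w$-measure of the set of worlds in $W_w$ where $A$ holds. All such sets are required to be in $H_w$.
\end{definition}

These are the measurable models of~\cite{kok17}. The list of axioms will play no role. In a \emph{finite model}, $U$ is finite, $W_w=U$ and $H_w$ is the powerset of $U$. The \emph{successors} of $w$ are then the worlds $u$ with $\mu_w(\{u\})>0$. When we build a model without mentioning $\evid_w$, every $\evid_w(t)$ is the set of all formulas. When we do not mention $\mu_w$, it is concentrated on $w$.

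The \emph{length} $|A|$ is the number of symbols in $A$, an operator $P_{\geq s}$ being one symbol. The \emph{size} of a rational number is the total number of binary digits of its numerator and denominator in lowest terms. Atomic propositions, constants and term variables are called \emph{names}. An \emph{$(n,l,k)$-formula} has length at most $n$, thresholds of size at most $l$, and at most $k$ distinct names. From now on $p$ is a fixed atomic proposition.

\begin{definition}[Definable Number]
A formula $A$ \emph{defines} $s\in[0,1]$ if $A$ is satisfiable and $\Pr_w(p)=s$ at every world $w$ of every model where $A$ holds.
\end{definition}

Logarithms are binary, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Whenever $n,l,k$ occur together, they are integers with $n\geq16$, $l\geq3$ and $1\leq k\leq n$. Note that $1/2$ has size $3$. We put
\[
\lambda=\min(\log n,\ l+\log k), \qquad m=\lceil n\lambda/\log n\rceil .
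\]
Since $\sqrt n\leq n/\log n\leq m\leq n$ and $\log k\le\lambda$, we have
\begin{equation}
\label{eq:par}
n\lambda/2\leq m\log m\leq 2n\lambda
\qquad\text{and}\qquad
l+\log k\leq l+\lambda\leq 2(l+\log k).
\end{equation}

We begin with the improved small model property. Its linear programming part is the argument of~\cite{fhm}. The gain comes from treating each nesting depth separately and counting the distinct formulas that fit there.

\begin{theorem}[Small Model Property]
\label{thm:upper}
Let $A$ be a satisfiable $(n,l,k)$-formula of $\PPJ$, and let $Q$ be the least common multiple of the denominators of its thresholds. Then $A$ is satisfiable in a finite model with at most $2^n$ worlds such that, for every world $w$:
\begin{enumerate}[label=(\arabic*)]
\item $w$ has $O(m)$ successors;
\item there is a positive integer $q_w\leq 2^{O(n\lambda)}$ such that every $\mu_w(\{u\})$ is a multiple of $1/(q_wQ)$.
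\end{enumerate}
In particular, every $\mu_w(\{u\})$ has size $O(n(l+\log k))$.
\end{theorem}

\begin{proof}
Let $G_j$ be the set of formulas $P_{\geq s}B$ that have an occurrence in $A$ in the scope of exactly $j$ probabilistic operators and of no term. Let $F_0=\{A\}$, and let $F_{j+1}$ consist of the arguments $B$ of the members of $G_j$. Each member of $F_j$ is a Boolean combination of atomic propositions, assertions $t:C$ and members of $G_j$.

The members of $G_j$ occur at disjoint places in $A$, so their lengths add up to at most $n$. They are distinct words over an alphabet of at most $\gamma=k+4^l+7$ symbols. At most $2\sqrt n$ such words have length at most $\log n/(2\log\gamma)$. Hence
\[
|G_j|\leq\min\Big(n,\ 2\sqrt n+\frac{2n\log\gamma}{\log n}\Big)=O(m).
\]

Take a model $M$ in which $A$ holds somewhere. For each $j$ with $F_j\neq\emptyset$, choose a set $U_j$ of worlds that contains one representative of every combination of truth values that $F_j$ takes in $M$. The worlds of the new model are the pairs $(j,w)$ with $w\in U_j$. Since $\sum_j|F_j|\leq n$, there are at most $\sum_j2^{|F_j|}\leq2^n$ of them, the sums being over the non-empty $F_j$. The world $(j,w)$ inherits $v_w$ and $\evid_w$.

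If $G_j\neq\emptyset$, we obtain the measure of $(j,w)$ from the following system in the non-negative unknowns $\varepsilon$ and $y_u$, $u\in U_{j+1}$:
\begin{align*}
\textstyle\sum_u y_u&=1, \qquad \varepsilon\leq1,\\
\textstyle\sum_{M,u\models B}y_u&\geq s &&\text{if $P_{\geq s}B\in G_j$ holds at $w$},\\
\textstyle\varepsilon+\sum_{M,u\models B}y_u&\leq s &&\text{if $P_{\geq s}B\in G_j$ fails at $w$}.
\end{align*}
The measure $\mu_w$ gives a solution with $\varepsilon>0$. So the polytope of solutions has a vertex with $\varepsilon>0$. The non-zero coordinates of this vertex solve a non-singular square system of tight constraints. Its matrix has entries $0$ and $1$ and order at most $|G_j|+2$, and its right-hand sides are multiples of $1/Q$. By Cramer's rule, the $y_u$ are multiples of $1/(qQ)$, where $q$ is the absolute value of the determinant. By~\eqref{eq:par}, $q\leq(|G_j|+2)!\leq2^{O(n\lambda)}$. Let $(j,w)$ give probability $y_u$ to $(j+1,u)$.

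By downward induction on $j$, the worlds $(j,w)$ and $w$ agree on $G_j$ and $F_j$. So $A$ holds at some $(0,w)$. The last claim follows from $Q\leq2^{nl}$ and~\eqref{eq:par}.
\end{proof}

\section{Arithmetic with a Single Probabilistic Operator}

In this section we use as many atomic propositions as we need, and no nesting. A formula is \emph{flat} if it is a conjunction of formulas $P_{\geq s}E$ with $E$ propositional. Its truth at a world depends only on a \emph{distribution}, by which we mean a probability distribution $\Pr$ on the truth assignments to finitely many atomic propositions. Every distribution is induced by a world of some finite model.

An \emph{equation} is an expression
\[
\Pr(E_1)+\Pr(E_2)=\Pr(E_3)+\Pr(E_4)
\]
with propositional $E_i$. We omit summands $\Pr(\bot)$, and we write $0$ and $1$ for $\Pr(\bot)$ and $\Pr(\top)$. A \emph{system} is a finite set of equations. Its length is the total length of the formulas in it, and its \emph{solutions} are the distributions that satisfy it.

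The threshold $1/2$ has been used to force equalities between measures in first-order probability logic, see~\cite{yang}. We need a propositional version with linear cost.

\begin{theorem}
\label{thm:equations}
For every non-empty system $\system$ there is a flat formula $[\system]$, of length linear in that of $\system$, with $1/2$ as its only threshold and with two additional propositions $z_1,z_2$, such that:
\begin{enumerate}[label=(\arabic*)]
\item every distribution that satisfies $[\system]$ is a solution of $\system$;
\item every solution of $\system$, extended by independent fair coins $z_1,z_2$, satisfies $[\system]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z_0,\dots,Z_3$ be the four conjunctions $\pm z_1\land\pm z_2$. Given an equation, let $B_0,\dots,B_3$ be $E_1,E_2,\lnot E_3,\lnot E_4$. The equation says that $\sum_j\Pr(B_j)=2$. For $i=0,\dots,3$ put
\[
C_i=\bigvee_{j=0}^{3}\big(Z_j\land B_{(i+j)\bmod 4}\big).
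\]
Let $[\system]$ be the conjunction of the formulas $P_{=1/2}C_i$ over all $i$ and all equations. Every assignment satisfies as many $C_i$ as $B_j$. So $\sum_i\Pr(C_i)=\sum_j\Pr(B_j)$, which gives~(1). If $z_1,z_2$ are fair and independent of each other and of everything else, then $\Pr(C_i)=\frac14\sum_j\Pr(B_j)$, which gives~(2).
\end{proof}

An equation between single propositions can at most double a probability, so $r$ such equations reach only the factor $2^r$. By using the joint distribution of about $\log r$ propositions we can reach every factor up to $r^r$.

\begin{theorem}[Multiplication]
\label{thm:mul}
Let $r\geq2$ and $0\leq K\leq r^r$ be integers, and let $y,y'$ be atomic propositions. There is a system $\Mul_K(y,y')$ of length $O(r)$, whose auxiliary propositions are new, such that:
\begin{enumerate}[label=(\arabic*)]
\item every solution satisfies $\Pr(y')=K\Pr(y)$;
\item every distribution on the old propositions with $\Pr(y')=K\Pr(y)$ extends to a solution.
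\end{enumerate}
\end{theorem}

\begin{proof}
For $K=0$ take the equation $\Pr(y')=0$. Let $K\geq1$. We identify a natural number $i$ with the set of positions of the ones in its binary expansion. This gives a meaning to $j\subseteq i$, and we write $\wt(i)$ for the cardinality of the set.

\smallskip
\textbf{A sequence.}
Define
\begin{equation}
\label{eq:rec}
b_1=1,\qquad b_{i+1}=\sum_{0\neq j\subseteq i}2^{\wt(j)-1}\,b_j .
\end{equation}
The summand $j=i$ shows that $b_{i+1}\geq2^{\wt(i)-1}b_i$, so the sequence is non-decreasing. There are at most $i$ summands and each coefficient is at most $i$, so
\begin{equation}
\label{eq:ratio}
b_{i+1}\leq i^2\,b_i .
\end{equation}
Choose $h$ with $4r\leq2^h<8r$. Then
\[
\log b_{2^h}\geq\sum_{i=1}^{2^h-1}(\wt(i)-1)\geq2^{h-1}(h-2)\geq r\log r .
\]
Let $N\geq2$ be least with $b_N\geq K$. We have $N\le 2^h<8r$ and $b_{N-1}\leq K$.

\smallskip
\textbf{Generating the sequence.}
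Take new propositions $\sigma$, $a_0,\dots,a_{h-1}$, $g_1,\dots,g_N$, and $\aand_i,\xor_i$ for $1\leq i<N$. Put $\aand_0=\top$ and $\xor_0=\bot$. Let $\Delta$ be the conjunction, over $1\le i<N$, of
\[
\aand_i\leftrightarrow(\aand_{i-2^j}\land a_j)
\qquad\text{and}\qquad
\xor_i\leftrightarrow\lnot(\xor_{i-2^j}\leftrightarrow a_j),
\]
where $j$ is the largest element of $i$. Then $|\Delta|=O(N)$. Under $\Delta$, the propositions $\aand_i$ and $\xor_i$ are the conjunction and the parity of the $a_j$ with $j\in i$.

Write $\nu(E)=\Pr(\sigma\land E)-\Pr(\lnot\sigma\land E)$. The first part of the system is
\begin{equation}
\label{eq:gen}
\Pr(\Delta)=1,\qquad
\nu(\aand_i)=(-1)^{\wt(i)-1}\Pr(g_i),\qquad
\nu(\xor_i)=\Pr(g_{i+1})
\end{equation}
for $1\leq i<N$. Once the negative summands are moved to the other side, these are equations in our sense, of total length $O(N)$.

For every $e\geq0$, the sum $\sum_{t=1}^{e}\binom et(-2)^{t-1}=(1-(-1)^e)/2$ is the parity of $e$. Apply this to each assignment that satisfies $\Delta$, with $e$ the number of true $a_j$, $j\in i$. In every solution of~\eqref{eq:gen} we get
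\begin{equation}
\label{eq:ie}
\nu(\xor_i)=\sum_{0\neq j\subseteq i}(-2)^{\wt(j)-1}\,\nu(\aand_j).
\end{equation}
This identity uses only $\Pr(\Delta)=1$. Together with the other equations of~\eqref{eq:gen}, it shows that the numbers $\Pr(g_i)$ obey the recurrence in~\eqref{eq:rec}. Hence
\begin{equation}
\label{eq:table}
\Pr(g_i)=b_i\Pr(g_1)\qquad(1\leq i\leq N).
\end{equation}

Conversely, let $0\leq u\leq1/(N^2K)$. We construct a solution of~\eqref{eq:gen} with $\Pr(g_1)=u$. For $0\leq e<N$, let $\alpha_e$ be the assignment that satisfies $\Delta$, makes $a_j$ true iff $j\in e$, and makes $\sigma$ true iff $\wt(e)$ is odd. For $e\geq1$, give $\alpha_e$ the probability
\[
u\sum_{i<N,\ e\subseteq i}b_i .
\]
These numbers add up to at most $uN^2b_{N-1}\leq1$. Give the remaining probability to $\alpha_0$, which falsifies $\aand_i$ and $\xor_i$ for all $i\geq1$. For $1\leq j<N$,
\[
\nu(\aand_j)=u\sum_{i<N,\ j\subseteq i}b_i\sum_{j\subseteq e\subseteq i}(-1)^{\wt(e)-1}=(-1)^{\wt(j)-1}\,b_ju ,
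\]
because the inner sum vanishes unless $i=j$. By~\eqref{eq:ie} and~\eqref{eq:rec}, $\nu(\xor_i)=b_{i+1}u$. Let the $g_i$ be independent of the rest, with probabilities $b_iu$. This is possible since $b_Nu\leq N^2Ku\leq1$ by~\eqref{eq:ratio}. Now~\eqref{eq:gen} holds.

\smallskip
\textbf{Assembling the multiplier.}
Since $K\leq b_N$, successive division by $b_{N-1},\dots,b_1$ and~\eqref{eq:ratio} give
\[
K=\sum_{i=1}^{N-1}d_ib_i\qquad\text{with integers }0\leq d_i<N^2 .
\]
Write $d_i=d_i'+Nd_i''$ with $0\leq d_i',d_i''<N$. We have
\[
\sum_i d_i'b_i=\sum_{j=1}^{N-1}T_j,\qquad\text{where}\quad T_j=\sum_{i\,:\,d_i'\geq j}b_i .
\]
If we add up the $b_i$ with $d_i'>0$ in order of decreasing $d_i'$, then every non-zero $T_j$ appears as a partial sum. So $\sum_id_i'b_i$ takes at most $2N$ additions, and the same holds for $\sum_id_i''b_i$. Adding the second sum $N$ times to the first, we obtain $K$ from $0,b_1,\dots,b_{N-1}$ by at most $5N$ additions. No intermediate result exceeds $K$.

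Represent $0$ by $\bot$ and $b_i$ by $g_i$. For each addition, with summands represented by $f'$ and $f''$, represent the sum by a new proposition $f$ and add the equation $\Pr(f)=\Pr(f')+\Pr(f'')$. By~\eqref{eq:table}, the last proposition has probability $K\Pr(g_1)$. Let $L=\lceil2\log N\rceil$. With $2L$ doublings, written in the same way, we get propositions of probabilities $2^L\Pr(g_1)$ and $2^LK\Pr(g_1)$. The last two equations set these equal to $\Pr(y)$ and $\Pr(y')$, respectively.

The system has length $O(N)=O(r)$, and it satisfies~(1). For~(2), put $u=2^{-L}\Pr(y)$. Since $K\Pr(y)\leq1$, we have $u\leq1/(N^2K)$. Take the product of the given distribution with the above solution of~\eqref{eq:gen}. Each remaining new proposition $f$ occurs only as $\Pr(f)$, and its required probability is at most $2^LKu\leq1$. So these propositions can be added independently.
\end{proof}

Thresholds other than $1/2$ contribute their denominators through the Chinese remainder theorem.

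\begin{theorem}
\label{thm:flat}
Let $r\geq2$, let $q_0,q_1,\dots,q_r$ be positive integers with $q_0\leq r^r$, and let $Q=\lcm(q_1,\dots,q_r)$. Every multiple $s\in[0,1]$ of $1/(q_0Q)$ is defined by a flat formula of length $O(r)$ in which each threshold is $1/2$ or a multiple of some $1/q_i$ with $i\geq1$. If $Q=1$, the threshold $1/2$ suffices.
\end{theorem}

\begin{proof}
Write $s=(K+\theta)/q_0$, where $0\le K\leq q_0$ is an integer and $\theta\in[0,1)$ is a multiple of $1/Q$. The integers $Q/q_1,\dots,Q/q_r$ have greatest common divisor $1$. So there are multiples $s_i\in[0,1)$ of $1/q_i$ such that $\theta$ is the fractional part of $s_1+\dots+s_r$. Let $\theta_i$ be the fractional part of $s_1+\dots+s_i$, with $\theta_0=0$, and let $\kappa_i=\theta_{i-1}+s_i-\theta_i\in\{0,1\}$.

Take new propositions $e_i,f_i$ for $1\le i\le r$ and $o,y_1,y_2,y_3$, and put $f_0=\bot$. Let $\system$ consist of
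\begin{gather*}
\Pr(f_{i-1})+\Pr(e_i)=\Pr(f_i)+\kappa_i\qquad(1\leq i\leq r),\\
\Pr(o)=1,\qquad\Mul_{q_0}(y_1,o),\qquad\Mul_K(y_1,y_2),\qquad\Mul_{q_0}(y_3,f_r),\\
\Pr(p)=\Pr(y_2)+\Pr(y_3),
\end{gather*}
where the three multiplication systems have disjoint sets of auxiliary propositions. Consider $[\system]\land\bigwedge_iP_{=s_i}e_i$. It has length $O(r)$, and it forces in turn
\[
\Pr(f_i)=\theta_i,\quad\Pr(y_1)=\frac1{q_0},\quad\Pr(y_2)=\frac K{q_0},\quad\Pr(y_3)=\frac\theta{q_0},\quad\Pr(p)=s .
\]
All these values lie in $[0,1]$. To satisfy the formula, let $p$, $o$ and the $e_i,f_i,y_i$ be independent with the required probabilities, and extend by Theorems~\ref{thm:mul}(2) and~\ref{thm:equations}(2). If $Q=1$, then $\theta=0$. In that case we omit the $e_i$, the $f_i$ and the third multiplication system, and replace $y_3$ by $\bot$.
\end{proof}

\section{Adding Iterations and Justifications}

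Without nesting, a formula over $p,\lnot,\land,P_{\geq1/2}$ can only compare $\Pr(p)$ with $1/2$, so it defines no number other than $1/2$. We now show that nested operators, or terms, supply all the propositions used in the previous section.

\begin{definition}[Free Formulas]
Formulas $D_1,\dots,D_R$ are \emph{free} if every combination of truth values for $p,D_1,\dots,D_R$ occurs at a world of some finite model.
\end{definition}

Let $B$ be flat, with atomic propositions $p,y_1,\dots,y_R$, and let $B^*$ result from substituting free formulas $D_i$ for the $y_i$. If $B^*$ holds at $w$, then the joint distribution of $p,D_1,\dots,D_R$ under $\mu_w$ satisfies $B$. Conversely, suppose that a distribution satisfies $B$. Take the disjoint union of finite models, one for each combination of truth values. Add a world that gives each witnessing world the probability of its combination. Then $B^*$ holds at the new world. Consequently,
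\begin{equation}
\label{eq:subst}
\text{if $B$ defines $s$, then $B^*$ defines $s$,}\qquad\text{and}\qquad|B^*|\leq|B|\cdot\max_i|D_i| .
\end{equation}

\begin{theorem}
\label{thm:free}
Let $R\geq1$, $l\geq3$ and $k\geq1$.
\begin{enumerate}[label=(\arabic*)]
\item There are $R$ free $\LPP$-formulas, each of length $O\big(1+\log R/(l+\log k)\big)$, whose thresholds have size at most $2l$ and which together use at most $k$ atomic propositions, $p$ included. For $l=3$ the threshold $1/2$ suffices.
\item There are $R$ free formulas $t:p$, each of length $O(1+\log R)$, in which the only name besides $p$ is one term variable $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Consider the following three sets of formulas:
\[
\{p,\lnot p\},\qquad\{p_1,\dots,p_k\}\text{ with }p_1=p,\qquad\{P_{=1/j}\,p\mid3\leq j<2^l\}.
\]
Let $\Gamma$ be a largest one, where for $l=3$ we choose among the first two only. Then $|\Gamma|\ge2$ and $\log|\Gamma|=\Omega(l+\log k)$. Let $d$ be least with $|\Gamma|^d>R$. For a word $\alpha=\alpha_1\cdots\alpha_d$ over $\Gamma$ put
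\[
W(\alpha)=\alpha_1\land P_{\geq1/2}\big(\alpha_2\land P_{\geq1/2}(\cdots\land P_{\geq1/2}\,\alpha_d)\big).
\]

For every word $\beta\in\Gamma^d$ there is a finite model with worlds $u_1,\dots,u_{d+1}$ such that, for $i\leq d$, the world $u_i$ satisfies $\beta_i$ and no other member of $\Gamma$, and gives probability greater than $1/2$ to $u_{i+1}$. For the first two sets, we use probability $1$ and choose the truth assignments accordingly. For the third set, we make $p$ false at all $u_i$. If $\beta_i$ is $P_{=1/j}\,p$, then $u_i$ gives $1-1/j$ to $u_{i+1}$ and $1/j$ to an extra world where $p$ is true. In each case $P_{\geq1/2}C$ holds at $u_i$ iff $C$ holds at $u_{i+1}$. Hence $W(\alpha)$ holds at $u_1$ iff $\alpha=\beta$. We call $u_1$ the start of $\beta$.

Choose distinct words $\alpha^0,\dots,\alpha^R\in\Gamma^d$, and for $1\leq i\leq R$ put
\[
D_i=P_{>1/2}\big(p\lor P_{\geq1/2}W(\alpha^i)\big).
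\]
These formulas have length $O(d)$. Let $S\subseteq\{1,\dots,R\}$. For each $i\in S\cup\{0\}$, take a world $w_i$ that falsifies $p$ and gives probability $1$ to the start of $\alpha^i$. Let a new world $w$ give probability $1/2$ to a world where $p$ is true, and divide the other half evenly among the $w_i$. Then $D_i$ holds at $w$ iff $i\in S$. The truth value of $p$ at $w$ can be chosen at will, since $w$ is not a successor of any world.

(2) Starting from $x$ and applying $d$ times one of the operations $t\mapsto{!t}$ and $t\mapsto(x\cdot t)$, we get $2^d$ distinct terms of length $O(d)$. Let $S$ be any set of them. Put $\evid(t)=\{p\}$ for $t\in S$, and $\evid(t)=\emptyset$ for every other term without constants. If $t$ contains a constant, let $\evid(t)$ be the set of all formulas.

Condition~(2) of Definition~\ref{def:model} is immediate. If $\evid(t)$ contains an implication, then $t$ contains a constant, and hence so does $t\cdot t'$. This gives condition~(1). At a world with this evidence function and an arbitrary truth assignment, one of our formulas $t:p$ holds iff $t\in S$. Take $d=\lceil\log R\rceil$.
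\end{proof}

\section{The Definable Probabilities}

We can now prove that the arithmetical restriction in Theorem~\ref{thm:upper} is the only obstacle to definability. The two parts of the next theorem are converses of each other, up to constant factors in $n$ and $l$.

\begin{theorem}[Characterization]
\label{thm:main}
Let $n\geq16$, $l\geq3$, $1\leq k\leq n$ and $s\in[0,1]$. Let $Q$ range over the least common multiples of $n$ positive integers below $2^l$, and $q_0$ over the positive integers.
\begin{enumerate}[label=(\arabic*)]
\item If an $(n,l,k)$-formula of $\PPJ$ defines $s$, then $s$ is a multiple of some $1/(q_0Q)$ with $q_0\leq2^{O(n\lambda)}$.
\item If $s$ is a multiple of some $1/(q_0Q)$ with $q_0\leq2^{n\lambda}$, then an $(O(n),2l,k)$-formula of $\LPP$ defines $s$. For $l=3$ the threshold $1/2$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(1), evaluate $\Pr_w(p)$ at a world that satisfies the formula in the model of Theorem~\ref{thm:upper}.

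For~(2), we first find a flat formula $B$ of length $O(m)$ that defines $s$. If $l\geq\log n$, then $\lambda=\log n$, $m=n$ and $q_0\leq n^n$. We apply Theorem~\ref{thm:flat} with $r=n$, and the thresholds have size at most $2l$. If $l<\log n$, which is always so for $l=3$, then $l\leq\lambda$. By~\eqref{eq:par},
\[
q_0Q\leq2^{2n\lambda}\leq(4m)^{4m}.
\]
We apply Theorem~\ref{thm:flat} with $r=4m$, with $q_0Q$ in place of $q_0$, and with $1$ in place of $Q$. Only the threshold $1/2$ is used.

In both cases $B$ has $O(n)$ atomic propositions. Substitute the formulas of Theorem~\ref{thm:free}(1) for those other than $p$. By~\eqref{eq:subst}, the result defines $s$ and has length
\[
O\Big(m\Big(1+\frac{\log n}{l+\log k}\Big)\Big)=O\Big(\frac{m\log n}{\lambda}\Big)=O(n). \qedhere
\]
\end{proof}

With the threshold $1/2$ alone, the cost of a number depends only on its size, up to a constant factor.

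\begin{theorem}
\label{thm:every}
Let $s\in[0,1]$ be a rational number of size $b$, and let $1\leq k\leq b$. Among the formulas with at most $k$ names and with $1/2$ as their only threshold, a shortest one that defines $s$ has length $\Theta\big(b/\log(k+1)\big)$. This holds both in $\LPP$ and in $\PPJ$.

Moreover, $s$ is defined by a $\PPJ$-formula of length $O(b)$ with one atomic proposition, one term variable, no constants, the single threshold $1/2$ and no nested probabilistic operators.
\end{theorem}

\begin{proof}
Suppose that such a formula of length $n'$ defines $s$. Apply Theorem~\ref{thm:upper} with $n=\max(n',16)$, $l=3$ and $\min(k,n)$ names. The denominator of $s$ is then at most $2^{O(n'\log(k+1))}$, which gives the lower bound.

For the upper bound, choose $r\geq2$ with $2^b\leq r^r$ and $r=O(b/\log b)$. Theorem~\ref{thm:flat}, with $q_0$ the denominator of $s$ and $Q=1$, gives a flat definition of length $O(b/\log b)$. Substituting the formulas of Theorem~\ref{thm:free}(1) with $l=3$ multiplies its length by $O(\log b/\log(k+1))$. Substituting those of Theorem~\ref{thm:free}(2) multiplies it by $O(\log b)$ and creates no nesting.
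\end{proof}

In the last two proofs we use Nair's inequality~\cite{nair}: $\lcm(1,\dots,X)\geq2^X$ for every integer $X\geq7$. Since each prime contributes a factor of at most $X$ to this least common multiple, there are at least $X/\log X$ primes up to $X$.

\begin{theorem}[Optimality of the Small Model Property]
\label{thm:tight}
Let $n\geq16$, $l\geq3$ and $1\leq k\leq n$. There is a satisfiable $(O(n),2l,k)$-formula $A$ of $\LPP$ with the following property. In every finite model, each world that satisfies $A$ has at least $m$ successors of probability at most $2^{-\Omega(n(l+\log k))}$. For $l=3$ the threshold $1/2$ suffices.
\end{theorem}

\begin{proof}
Let $q_0=2^{\lfloor n\lambda\rfloor}$. If $l<4\log n$, then $\lambda\geq(l+\log k)/5$, and we put $Q=1$. Otherwise $l\geq16$, and there are at least $2^l/l\geq2^{l/2}+n$ primes below $2^l$. We let $Q$ be the product of $n$ of them that exceed $2^{l/2}$, so that $\log Q\geq nl/2\geq n(l+\log k)/4$. In both cases $q=q_0Q$ satisfies $\log q=\Omega(n(l+\log k))$ and $q\geq m$.

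The proof of Theorem~\ref{thm:main}(2) gives a flat formula $B$ of length $O(m)$ that defines $1/q$. Take new propositions $h_1,\dots,h_m$, put $h_0=\bot$, and let $\system$ consist of
\[
\Pr(h_{i-1}\land\lnot h_i)=0,\qquad\Pr(h_i\land\lnot h_{i-1})=\Pr(p)\qquad(1\leq i\leq m).
\]
Form $[\system]$ with new coins. The flat formula $B\land[\system]$ has length $O(m)$. It is satisfiable, because $m\leq q$ allows the $h_i$ to be increasing events of probabilities $i/q$. In every distribution that satisfies it, the $m$ events $h_i\land\lnot h_{i-1}$ have probability $1/q$ each, and their pairwise intersections have probability $0$.

Let $A$ result from substituting free formulas, as in Theorem~\ref{thm:main}(2). It is satisfiable and has length $O(n)$. At a world of a finite model that satisfies $A$, each of the $m$ substituted events contains a successor. These successors are distinct, and each has probability at most $1/q$.
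\end{proof}

A positive rational number that is at most $1/q$ has size at least $\log q$. So the bounds of Theorem~\ref{thm:upper} on branching and on size are attained at the same world. For $k=n$, the formula forces $n$ probabilities of $\Omega(nl+n\log n)$ bits each, which matches~\cite[Theorem~4]{kok17}. In particular, listing the probabilities of a single world as binary fractions can take $\Omega(n^2\log n)$ bits even when $1/2$ is the only threshold.

One might still hope to choose the integer $q_w$ of Theorem~\ref{thm:upper} independently of $w$, as one can when operators are not nested. This fails even if we allow it polynomially many bits.

\begin{theorem}
\label{thm:common}
For every $j\geq3$ there is a satisfiable $\LPP$-formula $A_j$ of length $O(j^2)$, with thresholds $1/2$ and $1$, that has the following property. If $A_j$ is satisfiable in a finite model in which all probabilities are multiples of $1/D$, for a positive integer $D$, then $D\geq2^{2^j}$.
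\end{theorem}

\begin{proof}
Take propositions $d_i,y_i,y_i'$ for $1\le i\le j$, and put $y_0=p$. Let $T_j$ be the conjunction of $P_{\geq1}y_j$ and, for $1\leq i\leq j$, of
\begin{gather*}
\big[\Pr(y_i')=\Pr(y_{i-1})+\Pr(y_{i-1})\big],\\
d_i\to\big[\Pr(y_i)=\Pr(y_i')+\Pr(p)\big],\qquad
\lnot d_i\to\big[\Pr(y_i)=\Pr(y_i')\big].
\end{gather*}
At a world $w$, read the truth values of the $d_i$ as binary digits, and let $q$ be the integer with expansion $1d_1\cdots d_j$. If $T_j$ holds at $w$, then $1=\Pr_w(y_j)=q\Pr_w(p)$. Conversely, if $\Pr(p)=1/q$, then all the prescribed probabilities lie in $[0,1]$. By Theorem~\ref{thm:equations}(2), $T_j$ is satisfiable in a finite model for every choice of the digits.

We generate all choices by a binary tree, as in~\cite{lad}. Write $\Box$ for $P_{\geq1}$. For $i=j-1,\dots,0$ put
\[
T_i=\lnot\Box d_{i+1}\land\lnot\Box\lnot d_{i+1}\land\Box T_{i+1}\land\bigwedge_{h=1}^{i}\big((d_h\to\Box d_h)\land(\lnot d_h\to\Box\lnot d_h)\big),
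\]
and let $A_j=T_0$. This formula has length $O(j^2)$. It holds at the root of a complete binary tree of depth $j$ in which each child has probability $1/2$, the $d_i$ record the path from the root, and the leaves are worlds that satisfy $T_j$.

In any finite model where $A_j$ holds somewhere, induction on $i$ shows that every combination of truth values for $d_1,\dots,d_i$ occurs at a world that satisfies $T_i$. So for every $q$ with $2^j\leq q<2^{j+1}$, some world has $\Pr_w(p)=1/q$, and therefore $q$ divides $D$. Every positive integer up to $2^j$ divides one of these $q$. Hence $D\geq\lcm(1,\dots,2^j)\geq2^{2^j}$.
\end{proof}

\end{document}
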